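\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CSD}{\mathrm{CSD}}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Tail Sensitivity of the Copula-Stein Discrepancy:\\
A Short Proof by a Single Test Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Aich and Aich on the Copula-Stein Discrepancy (CSD) says that the discrepancy is positive whenever a copula and the target have different tail dependence coefficients. We prove this statement in a few lines, with one test function that serves every alternative. The proof also shows that the theorem's hypotheses contradict each other. We therefore give a second short proof, under a weaker hypothesis that can be met. It moves one bump function onto another with an explicit vector field, and it needs no Stein identity, characteristic-kernel theorem or Schwartz distributions. We verify the weaker hypothesis for the boundary-conditioned Gaussian kernel with Clayton, Gumbel and Gaussian targets. In these cases a sequence of copulas converges weakly to the target exactly when its CSD tends to zero.
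\end{abstract}

\section{Introduction}
\label{sec:intro}

A goodness-of-fit test for a copula should notice when the model misjudges the probability of joint extremes. For this purpose Aich and Aich \cite{AA} introduced the Copula-Stein Discrepancy, a kernel Stein discrepancy (KSD) built from the score of a copula density. The result they identify as their main theoretical contribution is \cite[Theorem~6.5]{AA}: a mismatch in either tail dependence coefficient makes the CSD positive.

Their proof identifies the CSD with a maximum mean discrepancy (MMD), mollifies the indicator of a corner square, approximates it in the Stein kernel's function space, and balances three small parameters against an expansion of the corner probability. We show that it is enough to approximate the constant function $1$.

That proof is so short because the universality assumption of \cite{AA} is too strong. It contradicts the Stein identity, so the theorem as printed is true but vacuous. A useful simplification has to survive the repair of this assumption. Ours rests on one formula. If $c$ is the target density and $p,q$ are product bumps of mass one, then a telescoping sum gives a compactly supported field $g$ whose image under the Stein operator is
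\[
\T g=(p-q)/c .
\]
Placing $p$ where the alternative has too much mass, and $q$ where it has too little, makes the expectation positive.

This paper contributes the following.
\begin{enumerate}
\item A proof of the tail-sensitivity theorem as printed, using one test function (Theorem~\ref{thm:printed}).
\item An elementary proof of a stronger theorem, with weaker hypotheses, arbitrary dimension and arbitrary alternatives (Theorem~\ref{thm:main}). It contains the printed theorem, including the corner witness, and does not exploit the contradiction.
\item A verification of the weaker hypotheses for the kernel and target used in the experiments of \cite{AA}, and a corrected form of their metrization theorem (Proposition~\ref{prop:gauss} and Corollary~\ref{cor:metr}).
\end{enumerate}
Section~\ref{sec:related} reviews earlier proofs. Sections~\ref{sec:background} and~\ref{sec:assumptions} fix definitions and hypotheses, and Section~\ref{sec:theory} states the results. The proofs are in Appendix~\ref{app:proofs} and the examples in Appendix~\ref{app:examples}.

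\section{Related Work}
\label{sec:related}

\subsection{The Copula-Stein Discrepancy}
The shortest earlier route to tail sensitivity that we know is implicit in \cite{AA}. Copulas with different tail coefficients are different, so the detectability result \cite[Theorem~6.1]{AA} applies. This route uses the Stein identity, the MMD representation, and the theorem that universal kernels are characteristic. Neither of our two proofs uses any of the three.

\subsection{Separation by Kernel Stein Discrepancies}
Chwialkowski et al.\ \cite{CSG} and Liu et al.\ \cite{LLJ} show that a KSD separates the target from alternatives with smooth densities. Xu \cite{Xu} adapts this approach to bounded domains, using weights that vanish on the boundary. A copula, however, need not have a density.

The work closest to Theorem~\ref{thm:main} is that of Barp et al.\ \cite{BSGM}. They separate the target from nonsmooth alternatives $Q$ on $\R^d$ by embedding the Schwartz distribution $sQ-\nabla Q$, where $s$ is the score. The principle that this expression vanishes only at the target is thus not ours. What we add is a direct argument on the cube that exhibits a test function. Our vector field is the classical one from the Poincar\'e lemma with compact supports \cite[\S4]{BT}; in one dimension it is the device of du Bois-Reymond's lemma. The step from separation to convergence of tight sequences is also standard \cite{HSR,BSGM}.

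\subsection{Universality of Stein Kernels}
It is known that a Stein kernel cannot be universal. Serr\'e et al.\ \cite[Appendix~B.7]{SKV} note that Stein functions can approximate only centered functions. Cribeiro-Ramallo et al.\ \cite[Remark~9(b)]{CKS} rule out $L_p$-universality. Remark~\ref{rem:vacuous} applies this observation to \cite{AA}.

\section{Background: Copulas and the Stein Operator}
\label{sec:background}

\subsection{Copulas and Tail Dependence}
Let $\Omega=(0,1)^d$. We identify a copula with its probability measure, which is carried by $\Omega$ because its margins are uniform. For $d=2$ the tail coefficients, when they exist, are
\[
\lambda_L(C)=\lim_{\varepsilon\downarrow0}\frac{C\big((0,\varepsilon)^2\big)}{\varepsilon},
\qquad
\lambda_U(C)=\lim_{\varepsilon\downarrow0}\frac{C\big((1-\varepsilon,1)^2\big)}{\varepsilon}.
\]

\subsection{The Discrepancy}
Let $k$ be a $C^2$ kernel on $[0,1]^d$ with reproducing kernel Hilbert space (RKHS) $\HH$. Besides the reproducing property, we use two textbook facts \cite[Theorem~4.21 and Corollary~4.36]{SC}. First, if $k(u,v)=\langle F(u),F(v)\rangle$ for a map $F$ into a Hilbert space, then $\HH$ consists of the functions $\langle x,F(\cdot)\rangle$. Second, every $f\in\HH$ is $C^1$ on $\Omega$, with $|\partial_jf(u)|^2\le\|f\|^2\,\partial_{u_j}\partial_{v_j}k(u,v)|_{v=u}$.

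Let the target copula $C_0$ have a positive $C^1$ density $c$ on $\Omega$, with score $s=\nabla\log c$. For a $C^1$ vector field $g$ and a probability measure $Q$ on $\Omega$, set
\[
\T g=\dv g+s\cdot g=\frac{\dv(cg)}{c},
\qquad
\CSD(Q,C_0)=\sup_{\|g\|_{\HH^d}\le1}\E_Q[\T g].
\]
This is \cite[Definition~4.1]{AA}. If some $\T g$ is not $Q$-integrable, it is left out of the supremum; all those we use are bounded. Let $\xi(u)\in\HH^d$ represent the bounded functional $g\mapsto\T g(u)$. The Stein kernel is $k_0(u,v)=\langle\xi(u),\xi(v)\rangle$.

\section{Standing Assumptions and Notation}
\label{sec:assumptions}

\textbf{Notation.} We write $\|\cdot\|_\infty$ for the supremum norm on $\Omega$, and $b(u)=\prod_ju_j(1-u_j)$. A \emph{bump} is a function $p(u)=\prod_jp_j(u_j)$ whose factors $p_j\in C_c^1((0,1))$ are nonnegative and have integral one.

\begin{assumption}[The conditions of \cite{AA}]\leavevmode
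\begin{description}
\item[A1.] The density $c$ is positive and $C^1$ on $\Omega$. (The extra smoothness that \cite{AA} asks of Archimedean generators will not be needed.)
\item[A2.] $|s(u)|\le M\big(1+\sum_j\min(u_j,1-u_j)^{-\beta}\big)$ for some $M>0$ and $\beta\in[0,1)$.
\item[A3.] $k_0$ extends to a continuous kernel on $[0,1]^d$ whose RKHS is dense in $C([0,1]^d)$.
\item[A4.] $\E_{C_0}[\T g]=0$ for all $g\in\HH^d$, and $k(u,v)=b(u)b(v)\bar k(u,v)$ for a $C^2$ kernel $\bar k$.
\end{description}
\end{assumption}

A1 is in force throughout. The other conditions are assumed only where named. Our replacement for A3 asks for the approximation of far fewer functions, all of them centered under $C_0$.

\begin{assumption}[Interior approximation]\leavevmode
\begin{description}
\item[D.] For every $g\in C_c^1(\Omega;\R^d)$, the function $\T g$ is a uniform limit of members of $\T\HH^d$.
\end{description}
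\end{assumption}

\begin{lemma}[A3 in terms of test functions]
\label{lem:A3}
Under A3, every function in $C([0,1]^d)$ is a uniform limit on $\Omega$ of members of $\T\HH^d$. In particular, A3 implies D.
\end{lemma}

See Appendix~\ref{pf:A3} for the proof.

\section{Theoretical Properties}
\label{sec:theory}

We take up four questions in turn: why the printed theorem holds, how to prove it without A3, when the weaker hypothesis is met, and what follows for weak convergence.

\subsection{Sensitivity to Tail Dependence}

\begin{theorem}[Tail sensitivity, {\cite[Theorem~6.5]{AA}}]
\label{thm:printed}
Let $d=2$ and let A1--A4 hold. If a copula $C_1$ and the target $C_0$ have lower tail coefficients that exist and differ, then $\CSD(C_1,C_0)>0$. The same is true for upper tail coefficients.
\end{theorem}

The proof, in Appendix~\ref{pf:printed}, consists of choosing $g$ with $\T g\ge\frac12$ everywhere. The statement in \cite{AA} also mentions a witness localized near the corner. Theorem~\ref{thm:main}(ii) provides one.

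\begin{remark}[The printed hypotheses cannot be met]
\label{rem:vacuous}
The same $g$ has $\E_{C_0}[\T g]\ge\frac12$, so A3 contradicts A4. Separately, A2 forces $\lambda_L(C_0)=\lambda_U(C_0)=0$ (Example~\ref{ex:A2}), which excludes every tail-dependent target.
\end{remark}

\subsection{Detectability Without Universality}

The next theorem drops A2 and A4 and weakens A3 to D. By Lemma~\ref{lem:A3}, it contains Theorem~\ref{thm:printed}.

\begin{theorem}[Two-bump witness]
\label{thm:main}
Assume A1 and D.
\begin{enumerate}
\item[(i)] For every probability measure $Q\ne C_0$ on $\Omega$, we have $\CSD(Q,C_0)>0$. More precisely, there are bumps $p,q$ with $\E_Q[p/c]>1>\E_Q[q/c]$, and $(p-q)/c$ is a uniform limit of members of $\T\HH^d$.
\item[(ii)] If $d=2$ and $Q$ is a copula whose lower or upper tail coefficient differs from that of $C_0$, then (i) applies. Moreover, one of the two bumps can be supported in any prescribed square at the corresponding corner.
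\end{enumerate}
\end{theorem}

Appendix~\ref{pf:main} contains the proof. The other bump centers the witness, as subtracting a constant does in \cite{AA}. Under A3, Lemma~\ref{lem:A3} allows its term to be replaced by the constant $1$.

\subsection{Application to Standard Copula Families}

\begin{proposition}[The Gaussian kernel satisfies D]
\label{prop:gauss}
Assume A1, and suppose that $bs$ is bounded on $\Omega$. Then D holds for
\[
k(u,v)=b(u)b(v)\exp\big(-|u-v|^2/2h^2\big),\qquad h>0 .
\]
\end{proposition}

We prove this in Appendix~\ref{pf:gauss}. Boundedness of $bs$ follows from A2. It also holds for bivariate Clayton and Gumbel copulas and for nondegenerate Gaussian copulas (Appendix~\ref{app:examples}). Theorem~\ref{thm:main} therefore covers the Gumbel experiments of \cite{AA}.

\subsection{Metrization and Consistency}

\begin{corollary}[Weak convergence to the target]
\label{cor:metr}
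In the setting of Proposition~\ref{prop:gauss}, $\CSD(Q,C_0)=0$ exactly when $Q=C_0$. For every sequence $(Q_n)$ of probability measures that is tight in $\Omega$, and in particular for every sequence of copulas,
\[
\CSD(Q_n,C_0)\to0\quad\Longleftrightarrow\quad Q_n\Rightarrow C_0 .
\]
\end{corollary}

The proof is in Appendix~\ref{pf:metr}.

\begin{remark}[Three limits on these statements]\leavevmode
\begin{enumerate}
\item[(a)] \emph{The limit must be the target.} Theorem~6.2 of \cite{AA} asserts that $\CSD(Q_n,C_0)\to\CSD(Q,C_0)$ is equivalent to $Q_n\Rightarrow Q$ for every $Q$. No real-valued functional has this property. It would be continuous and injective on the triangle of mixtures of three point masses, and a triangle does not embed in $\R$.
\item[(b)] \emph{Tightness cannot be dropped.} For the independence target with $d\ge2$, formula \eqref{eq:k0} below gives $\CSD(\delta_u,C_0)^2=k_0(u,u)\to0$ as $u\to0$.
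\item[(c)] \emph{The tail gap alone gives no positive lower bound.} Let $C_0$ be bivariate independence, $U\sim C_0$, and $W$ uniform on $(0,1)$. Draw $(\varepsilon W,\varepsilon W)$ with probability $\varepsilon$, and $(\varepsilon,\varepsilon)+(1-\varepsilon)U$ otherwise. These laws are copulas with $\lambda_L=1$. They converge weakly to $C_0$ as $\varepsilon\downarrow0$, so their CSD tends to zero.
\end{enumerate}
\end{remark}

\section{Conclusion and Future Work}

Under the assumptions of \cite{AA}, tail sensitivity follows from approximating a constant, and the same step shows that those assumptions are inconsistent. Under assumptions that hold for standard targets, it follows from one telescoping identity and polynomial approximation. The tails matter only in showing that the two copulas differ near a corner. We have not examined the estimation-rate, minimax or computational claims of \cite{AA}. A natural next step is to bound the RKHS norm of the two-bump witness, which would quantify sensitivity at a fixed tail threshold.

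\section*{Impact Statement}
This work is theoretical. Users of the CSD should bear in mind that a small value does not certify that the tail coefficients are close to those of the target.

\appendix

\section{Proofs}
\label{app:proofs}

No result of \cite{AA} is used below.

\subsection{Proof of Lemma~\ref{lem:A3}}
\label{pf:A3}
\begin{proof}
For $v\in\Omega$ we have $k_0(\cdot,v)=\T[\xi(v)]\in\T\HH^d$. These sections span a dense subspace of the RKHS in A3, because a member orthogonal to all of them is continuous and vanishes on $\Omega$. Since $k_0$ is bounded, convergence in that RKHS implies uniform convergence, which gives the first claim. For the second, if $g\in C_c^1(\Omega;\R^d)$, then $\T g$ extends by zero to a member of $C([0,1]^d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:printed}}
\label{pf:printed}
\begin{proof}
By Lemma~\ref{lem:A3}, choose $g\in\HH^d$ with $\|\T g-1\|_\infty\le\frac12$. Then $g\ne0$ and
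\[
\CSD(C_1,C_0)\ \ge\ \frac{\E_{C_1}[\T g]}{\|g\|_{\HH^d}}\ \ge\ \frac1{2\|g\|_{\HH^d}}\ >\ 0. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}
\begin{proof}
\textbf{Step 1: Choose the bumps.} For an open box $B\subseteq\Omega$,
\begin{equation}
\label{eq:compare}
\E_Q[p/c]\le1\text{ for all bumps $p$ supported in $B$}
\quad\Longrightarrow\quad Q\le C_0\text{ as measures on }B,
\end{equation}
and likewise with both inequalities reversed. Indeed, the indicator of a half-open box with closure in $B$ is a bounded pointwise limit of positive multiples of bumps, all supported in one compact subset of $B$. So the locally finite measure $c^{-1}Q$ is at most (or at least) Lebesgue measure on these boxes, and hence on all Borel subsets of $B$. Multiplying by $c$ gives \eqref{eq:compare}.

Two distinct probability measures satisfy neither $Q\le C_0$ nor $Q\ge C_0$. Taking $B=\Omega$, we obtain bumps with $\E_Q[p/c]>1>\E_Q[q/c]$.

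\textbf{Step 2: Join them.} Define $g=(g_1,\dots,g_d)$ by
\[
g_j(u)=\frac1{c(u)}\;\prod_{i<j}q_i(u_i)\;\prod_{i>j}p_i(u_i)\;\int_0^{u_j}(p_j-q_j)(t)\,dt .
\]
Since $p_j$ and $q_j$ have the same integral, $g\in C_c^1(\Omega;\R^d)$. The divergence telescopes:
\[
\dv(cg)=\sum_{j=1}^d q_1\cdots q_{j-1}\,(p_j-q_j)\,p_{j+1}\cdots p_d=p-q .
\]
Thus $\T g=(p-q)/c$ and $\E_Q[\T g]>0$. By D, some $\tilde g\in\HH^d$ also has $\E_Q[\T\tilde g]>0$. Normalizing $\tilde g$ proves (i).

For (ii), let $B$ be any open square at the relevant corner. The restriction of a copula to $B$ determines its tail coefficient there, so $Q\ne C_0$ on $B$. One of the two inequalities between them therefore fails on $B$, and \eqref{eq:compare} or its reverse lets us choose $p$ or $q$ supported in $B$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}
\label{pf:gauss}
\begin{proof}
The field $a=\nabla b+bs$ is bounded. For $f\in C^1([0,1]^d;\R^d)$,
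\begin{equation}
\label{eq:Tbf}
\T(bf)=b\dv f+a\cdot f,
\qquad\text{so}\qquad
\|\T(bf)\|_\infty\le K\|f\|_{C^1}
\end{equation}
for a constant $K$. Put $w(u)=e^{-|u|^2/2h^2}$. Expanding $e^{u\cdot v/h^2}$ over multi-indices gives
\[
k(u,v)=\sum_\alpha\frac{b(u)w(u)u^\alpha\;b(v)w(v)v^\alpha}{h^{2|\alpha|}\,\alpha!},
\]
so $\HH$ contains $bwP$ for every polynomial $P$.

Let $g\in C_c^1(\Omega;\R^d)$. Then $g/(bw)$, extended by zero, is $C^1$ on the closed cube. By Weierstrass's theorem in its $C^1$ form, there are polynomial fields $P_n$ converging to it uniformly, together with their first derivatives. Then $bwP_n\in\HH^d$, and \eqref{eq:Tbf} with $f=wP_n-g/b$ gives $\|\T(bwP_n)-\T g\|_\infty\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:metr}}
\label{pf:metr}
\begin{proof}
Let $\bar k$ be the Gaussian factor of $k$, and let $a=\nabla b+bs$.

\textbf{Step 1: The Stein identity.} Each $g\in\HH^d$ equals $bf$, where the components of $f$ lie in the RKHS of $\bar k$. So $f$ and its first derivatives are bounded, and hence so is $\T g=b\dv f+a\cdot f$. Since $c$ may be unbounded, we use a cutoff. Take a smooth $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. The field $g_n=\chi(nb)g$ has compact support in $\Omega$, so $\E_{C_0}[\T g_n]=\int\dv(cg_n)=0$. Also,
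\[
\T g_n=\chi(nb)\,\T g+nb\,\chi'(nb)\,\nabla b\cdot f
\]
is uniformly bounded and tends to $\T g$ pointwise. Hence $\E_{C_0}[\T g]=0$ and $\CSD(C_0,C_0)=0$. By Proposition~\ref{prop:gauss} and Theorem~\ref{thm:main}, $C_0$ is the only zero.

\textbf{Step 2: Continuity.} By the reproducing property,
\begin{equation}
\label{eq:k0}
k_0(u,v)=\sum_{j=1}^d\big(b(u)\partial_{u_j}+a_j(u)\big)\big(b(v)\partial_{v_j}+a_j(v)\big)\bar k(u,v),
\end{equation}
which is bounded and continuous on $\Omega^2$. Therefore
\[
\CSD(Q,C_0)^2=\|\E_Q\,\xi\|_{\HH^d}^2=\iint k_0\,dQ\,dQ
\]
is weakly continuous in $Q$. In particular, $Q_n\Rightarrow C_0$ implies $\CSD(Q_n,C_0)\to0$.

\textbf{Step 3: Compactness.} Suppose $(Q_n)$ is tight and $\CSD(Q_n,C_0)\to0$. By Prokhorov's theorem, every subsequence has a further subsequence converging to a probability measure on $\Omega$. By Steps 1 and 2 that limit is $C_0$, so $Q_n\Rightarrow C_0$. Finally, copulas form a tight family, since each gives mass at least $1-2d\delta$ to $[\delta,1-\delta]^d$.
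\end{proof}

\section{Examples of Admissible Targets}
\label{app:examples}

We check that $bs$ is bounded in each case. The two Archimedean families are symmetric, so for them it suffices to bound $u(1-u)|s_1(u,v)|$.

\begin{example}[Targets satisfying A2]
\label{ex:A2}
Since $b(u)\le\min(u_j,1-u_j)$ for every $j$, A2 makes $bs$ bounded. It also makes $c$ bounded. On the segment from the center of the cube to any $u\in\Omega$, the point with parameter $t\in[0,1]$ is at distance at least $(1-t)/2$ from the boundary. As $(1-t)^{-\beta}$ is integrable, integrating $s$ along the segment bounds $|\log c(u)|$ uniformly in $u$. For $d=2$, a corner square of side $\varepsilon$ then has mass $O(\varepsilon^2)$, so both tail coefficients vanish.
\end{example}

\begin{example}[Clayton copula, $\theta>0$]
The density is $(1+\theta)(uv)^{-\theta-1}(u^{-\theta}+v^{-\theta}-1)^{-2-1/\theta}$, so
\[
u\,s_1=-(\theta+1)+(2\theta+1)\frac{u^{-\theta}}{u^{-\theta}+v^{-\theta}-1}\ \in\ [-\theta-1,\ \theta].
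\]
\end{example}

\begin{example}[Gumbel copula, $\theta\ge1$]
Put $x=-\log u$, $y=-\log v$ and $r=(x^\theta+y^\theta)^{1/\theta}$. The density is $e^{x+y-r}(xy)^{\theta-1}r^{1-2\theta}(r+\theta-1)$. With $r_x=(x/r)^{\theta-1}\in(0,1]$,
\[
-u\,s_1=1-r_x+\frac{\theta-1}{x}+r_x\Big(\frac{1-2\theta}{r}+\frac1{r+\theta-1}\Big).
\]
Since $r\ge x\ge1-u$, we get $u(1-u)|s_1|\le3\theta$.
\end{example}

\begin{example}[Gaussian copula, $\Sigma$ invertible]
Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z_j=\Phi^{-1}(u_j)$. Then $s_j=-[(\Sigma^{-1}-I)z]_j/\phi(z_j)$. The Mills ratio bounds give
\[
u_j(1-u_j)\le1-\Phi(|z_j|)\le\phi(z_j)\min\big(\sqrt{\pi/2},\ 1/|z_j|\big).
\]
Hence $b(u)|z_i|/\phi(z_j)\le1$ for all $i$ and $j$, and $bs$ is bounded.
\end{example}

\end{document}
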